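# SMOOTHED ANALYSIS OF THE FORWARD ALGORITHM FOR OPTIMAL STOPPING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward improvement iteration finds the optimal stopping set of a Markov chain with $n$ states in at most $n$ steps, and $n-1$ steps may be needed. We perturb arbitrary pay-offs in $[-1,1]$ by independent Gaussian or Laplace variables of scale $\sigma\le 1$. The unmodified algorithm, with exactly computed expectations, then solves the perturbed problem exactly in at most $\sigma^{-2}(\log n)^{O(1)}$ steps on average. This holds for every chain and every discount factor, including 1. For a chain with horizon $N$, for example one with discount factor $1-1/N$, we obtain the bound $\sigma^{-1}(\log nN)^{O(1)}$. For independent pay-offs in $[0,1]$ with densities at most $\phi$, we obtain $\sqrt{\phi n}\,(\log nN)^{O(1)}$. For $\sigma\ge 1/n$ and $4\le\phi\le n$, the last two bounds are sharp up to logarithmic factors.

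*Keywords:* Optimal stopping; policy iteration; smoothed analysis

2020 Mathematics Subject Classification: Primary 60G40; Secondary 90C40, 68Q87

## 1. Introduction

Let $(Z_t)_t$, $t=0,1,\ldots$, be a homogeneous Markov chain with transition matrix $Q$ on $S\cup\{\partial\}$. Here $S$ has $n\ge2$ elements and $\partial$ is absorbing. Let $g$ be a real pay-off function with $g(\partial)=0$. A discount factor $\alpha$ is included by sending the chain to $\partial$ with probability $1-\alpha$ in each step. In an undiscounted problem, $\partial$ need not be accessible. With $g(Z_\infty)=\limsup g(Z_t)$, set

$$v(z)=\sup_\tau \mathrm E_z\, g(Z_\tau),\qquad F=\{z: g(z)=v(z)\},\qquad \tau(B)=\inf\{t\ge0: Z_t\in B\}.$$

The *forward improvement iteration* (FII) of Irle (1980), (2006) starts from $B^0=S\cup\{\partial\}$ and computes

$$v_k(z)=\mathrm E_z\, g(Z_{\tau(B^k)}),\qquad B^{k+1}=\{z\in B^k: g(z)\ge Qv_k(z)\}.$$

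Each step amounts to one linear system. The following result is contained in Corollary 1 and Remarks 1 and 2 of Irle (2006).

**Theorem 1.** *The rule $\tau(F)$ is almost surely finite and optimal for every initial state. We have $F\subseteq B^k$ for all $k$, and the number of steps*

$$T=\min\{k: B^k=F\}$$

*is at most $n$.*

FII is the policy iteration of Howard (1960), started from the rule which stops everywhere. Related methods are the elimination algorithm of Sonin (1999) and the iterations with longer look-ahead of Kolodko and Schoenmakers (2006) and Christensen *et al.* (2021).

In the experiments of Irle (2006), FII needed between 5 and 21 steps on up to 441 states. Yet the order $n$ cannot be improved in the worst case; see Reisinger and Witte (2012) and Example 1 below. The general bounds for discounted policy iteration grow at least like $1/(1-\alpha)$; see Scherrer (2016).

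We show that the slow instances are destroyed by random perturbation of the pay-offs, *whatever the chain*. For pay-offs in $[-1,1]$ and independent Gaussian or Laplace noise of any fixed scale, the expected value of $T$ is $O(\log^4 n)$. No discounting, mixing or reversibility is assumed, the transition probabilities are not perturbed, and the constant does not depend on them. The algorithm ends with the exact optimal set of the perturbed problem.

This is a smoothed analysis in the sense of Spielman and Teng (2004). For general Markov decision processes, Christ and Yannakakis (2023) proved superpolynomial lower bounds for Howard's algorithm which survive perturbations of inverse polynomial size. Loff and Skomra (2026) give a smoothed analysis of policy and value iteration for deterministic games. Closest to our bounds is the work of Damerow *et al.* (2012) on the number of records in a perturbed sequence of numbers. Records give the optimal stopping set of a chain which moves deterministically along a line, and the contrast between Gaussian and uniform noise already appears in their results.

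The main difficulty is that the sets $B^k$ depend on all the pay-offs, so the noise cannot be treated as fresh in each step. Section 2 deals with this and proves two general bounds, which also allow dependent noise. Applications are given in Section 3, and lower bounds in Section 4.

## 2. Stopping problems with rough pay-offs

From now on, $(g(z))_{z\in S}$ is a random vector, independent of the chain. We write $\mathbb P$ and $\mathbb E$ for probability and expectation with respect to $g$. The symbols $\mathrm P_z$ and $\mathrm E_z$ refer to the chain, with $g$ held fixed. The letter $C$ denotes absolute constants.

Let $\eta>0$ and $b\ge0$. We call $g$ *$(\eta,b)$-rough* if, for every $z\in S$, the conditional distribution $\nu$ of $g(z)$ given the other pay-offs almost surely has a density bounded by $1/\eta$ and satisfies

$$\nu[c-\eta,\infty)\le 2\,\nu[c+\eta,\infty)+b\qquad\text{for all } c. \tag{1}$$

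Fix a number $R\ge\eta$, and let

$$G=\{\max_z|g(z)|\le R\}.$$

**Theorem 2.** *Let $g$ be $(\eta,b)$-rough. Then, for every chain,*

$$\mathbb P\Big(G\cap\Big\{T>C\,\frac{R^2}{\eta^2}\,(nb+\log n)\log n\Big\}\Big)\le \frac2{n^2}.$$

Let $\theta$ be the last time at which the chain enters a state of $S\cup\{\partial\}$ that it has not visited before. We say that the chain has *horizon* $N\ge1$ if $\mathrm E_z\theta\le N$ for all $z$.

**Theorem 3.** *Let $g$ be $(\eta,b)$-rough. Then, for every chain with horizon $N$,*

$$\mathbb P\Big(G\cap\Big\{T>C\Big(\frac R\eta+nb+\log n\Big)\log n\,\log(nN)\Big\}\Big)\le \frac2{n^2}.$$

Since $T\le n$, we may assume in both proofs that $R/\eta\le n$. We set

$$\varepsilon=\eta n^{-3},\qquad L=\lceil\log_2(8n^4)\rceil,\qquad\text{so that}\qquad 4R\,2^{-L}\le\varepsilon/2. \tag{2}$$

### 2.1. Three lemmas

The first lemma holds for any fixed $g$. Let $D^k=B^k\setminus B^{k+1}$. These sets are pairwise disjoint subsets of $S$. By the definition of FII,

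$$v_k=Qv_k\ \text{ off } B^k,\qquad v_k<Qv_k\ \text{ on } D^k,\qquad v_k\ge Qv_k\ \text{ on } B^{k+1}. \tag{3}$$

Thus $v_k(Z_t)$ is a submartingale up to the finite time $\tau(B^{k+1})$, at which it equals $g(Z_t)$. It follows that $g=v_0\le v_1\le\cdots\le v$.

Fix $0\le j\le k$. We let an index run downwards along the path. Set $\kappa_0=k$ and

$$\kappa_{t+1}=\begin{cases}\kappa_t-1&\text{if } Z_t\in D^{\kappa_t},\\ \kappa_t&\text{otherwise,}\end{cases}$$

up to the time

$$\zeta=\inf\{t:\kappa_t=j,\ Z_t\in D^j\}.$$

Set $M_t=v_{\kappa_t}(Z_t)$ for $t\le\zeta$, and $M_t=M_\zeta$ for $t>\zeta$. A time $t\le\zeta$ with $Z_t\in D^{\kappa_t}$ is called a *contact*.

**Lemma 1.** (i) *$M$ is a supermartingale with values in $[\min g,\max g]$. For $t\le\zeta$ we have $M_t\ge g(Z_t)$, with equality at contacts.*

(ii) *If $\zeta<\infty$ then there are $k-j+1$ contacts, and they occur at distinct states of $B^j\cap S$.*

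(iii) *On $G$, every almost surely finite stopping rule $\tau$ satisfies*

$$v_k(z)\ge \mathrm E_z\, g(Z_\tau)-2R\,\mathrm P_z(\zeta<\tau).$$

*Proof.* Let $t<\zeta$ and $i=\kappa_t$. If $t$ is not a contact then $v_i(Z_t)\ge Qv_i(Z_t)$, by (3). If $t$ is a contact then $i>j$ and $Z_t\in B^i$; hence,

$$v_i(Z_t)=g(Z_t)\ge Qv_{i-1}(Z_t).$$

This is the supermartingale property. The rest of (i) follows from the definition of $v_i$ and from $v_i\ge g$. The contacts occur successively in $D^k,\ldots,D^j$, which gives (ii). Optional stopping yields $v_k(z)\ge \mathrm E_z\,g(Z_{\tau\wedge\zeta})$, and (iii) follows. ∎

The second lemma says that there cannot be many near winners unless some subproblem has many clear winners. Its proof uses backwards analysis of a random order, a device from computational geometry; see Seidel (1993) and Gärtner and Welzl (2001).

Suppose that, for each $J\subseteq S$ and $y\in S\setminus J$, we are given a measure $\mu_{J,y}$ on $[-\infty,\infty)$ of mass at most 1, which is a measurable function of $(g(x))_{x\in J}$. Define

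$$X(J,y)=\mu_{J,y}\{c: g(y)\ge c-\eta\},\qquad Y(J,y)=\mu_{J,y}\{c: g(y)\ge c+\eta\},$$

$$X^*=\sum_{y\in S}\ \min_{J\not\ni y}X(J,y),\qquad Y^*=\max_{J\subseteq S}\ \sum_{y\in J}Y(J\setminus\{y\},y).$$

**Lemma 2.** *If $g$ is $(\eta,b)$-rough then, for all $s\ge0$,*

$$\mathbb P(X^*\ge16Y^*+3nb+16s)\le e^{-s}.$$

*Proof.* Let $y_1,\ldots,y_n$ be a uniformly random ordering of $S$, independent of $g$. In this proof, $\mathbb E$ also averages over the ordering. Set $J_i=\{y_1,\ldots,y_i\}$ and

$$X_i=X(J_{i-1},y_i),\qquad Y_i=Y(J_{i-1},y_i),\qquad \Sigma=\sum_{i>n/2}\Big(\frac{X_i}8-Y_i\Big).$$

(a) Condition on the ordering and on the pay-offs in $J_{i-1}$. This fixes $\mu_{J_{i-1},y_i}$ and all earlier terms of $\Sigma$. The conditional distribution of $g(y_i)$ is a mixture of distributions satisfying (1), so it satisfies (1). Hence the conditional mean of $X_i-2Y_i$ is at most $b$. For $x,y\in[0,1]$, convexity gives

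$$e^{x/8-y}\le\tfrac12\big(e^{x/4}+e^{-2y}\big)\le1+\tfrac16(x-2y).$$

Successive conditioning therefore yields $\mathbb E\, e^\Sigma\le e^{nb/6}$. By Jensen's inequality,

$$\mathbb E\exp\big(\mathbb E(\Sigma\mid g)\big)\le e^{nb/6}. \tag{4}$$

(b) Now condition on $g$. As $y_i$ is uniform on $S$, we have $\mathbb E(X_i\mid g)\ge X^*/n$. Given also $J_i$, the point $y_i$ is uniform on $J_i$; hence, $\mathbb E(Y_i\mid g)\le Y^*/i\le2Y^*/n$ for $i>n/2$. Thus

$$\mathbb E(\Sigma\mid g)\ge\frac{\lceil n/2\rceil}{n}\Big(\frac{X^*}8-2Y^*\Big).$$

On the event in the lemma, the right-hand side is at least $3nb/16+s$. Markov's inequality and (4) complete the proof. ∎

The third lemma turns a small error into termination. It is an isolation argument of the kind used by Beier and Vöcking (2006).

**Lemma 3.** *If $g$ is $(\eta,b)$-rough then, with probability at least $1-n^{-2}$, every $k$ with $v_k\ge v-\varepsilon$ satisfies $B^k=F$.*

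*Proof.* For $z\in S$, let $c(z)$ be the maximum of $\mathrm E_z\,g(Z_{\tau(B)})$ over all sets $B\not\ni z$ with $\mathrm P_z(\tau(B)<\infty)=1$, where $\max\varnothing=-\infty$. This number does not involve $g(z)$. If $z\notin F$ then $v(z)=c(z)$, by Theorem 1. The density bound gives

$$\mathbb P(0<v(z)-g(z)\le\varepsilon)\le\mathbb P(c(z)-\varepsilon\le g(z)<c(z))\le n^{-3}.$$

So, with probability at least $1-n^{-2}$, we have $\{g\ge v-\varepsilon\}=F$. Since $g=v_k$ on $B^k$ and $F\subseteq B^k$, the assertion follows. ∎

### 2.2. Proof of Theorem 2

A bounded supermartingale has few oscillations. We show that it also has few contacts between two oscillations. Set

$$a=\lceil32R^2/\eta^2\rceil,\qquad s=\log(n^4La2^L),\qquad \gamma=16+3nb+16s.$$

Since $R/\eta\le n$, we have $s\le C\log n$.

(a) Call a nonempty set $A\subseteq S$ *crowded* if at least $\gamma$ of its points satisfy $g(y)\ge\max_Ag-\eta$. For fixed $A$, apply Lemma 2 with $\mu_{J,y}$ the unit mass at $\max_{J\cap A}g$ if $y\in A$, and with $\mu_{J,y}=0$ otherwise. In $J\cap A$, at most one pay-off exceeds all the others by $\eta$, so $Y^*\le1$. Every $y\in A$ with $g(y)\ge\max_Ag-\eta$ contributes 1 to $X^*$. Hence,

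$$\mathbb P(A\text{ is crowded})\le e^{-s}.$$

(b) Let $q(y)$ be the $\mathrm P_y$-probability that $\{Z_0,\ldots,Z_t\}\cap S$ is crowded for some $t$. Any path produces at most $n$ different nonempty sets of this form. By Fubini's theorem, $\mathbb E\,q(y)\le ne^{-s}$. Also, $q(\partial)=0$. Markov's inequality and the choice of $s$ show that, with probability at least $1-n^{-2}$,

$$La\max_y q(y)\le2^{-L}. \tag{5}$$

For the rest of the proof, fix a pay-off in $G$ which satisfies (5).

(c) Take the process $M$ of Lemma 1 with $j=0$ and $k=\lceil La\gamma\rceil$. Let $\rho_0=0$ and

$$\rho_{i+1}=\inf\{t>\rho_i:|M_t-M_{\rho_i}|>\eta/2\}.$$

With $M_\infty=\lim M_t$, the variables $V_i=R-M_{\rho_i}$ form a submartingale with values in $[0,2R]$. We have

$$V_{i+1}^2-V_i^2=(V_{i+1}-V_i)^2+2V_i(V_{i+1}-V_i),$$

and the last term has nonnegative conditional mean. So, given the past at any $\rho_\ell$, the expected sum of the later squared increments is at most $4R^2$. The conditional expected number of $i>\ell$ with $\rho_i<\infty$ is therefore at most $16R^2/\eta^2\le a/2$. Applying Markov's inequality $L$ times, we obtain

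$$\mathrm P_z(\rho_{La}<\infty)\le2^{-L}. \tag{6}$$

(d) On $\{\zeta<\infty\}$, the times $\rho_i$ divide $\{0,\ldots,\zeta\}$ into stretches $\{t\le\zeta:\rho_i\le t<\rho_{i+1}\}$. Throughout the $i$th stretch,

$$g(Z_t)\le M_t\le M_{\rho_i}+\eta/2,$$

while at its contacts

$$g(Z_t)=M_t\ge M_{\rho_i}-\eta/2.$$

Contacts occur at distinct states. Hence, if a stretch has at least $\gamma$ contacts, the states of $S$ visited during it form a crowded set.

If $\zeta<\infty$ and $\rho_{La}=\infty$, then $k+1>La\gamma$ contacts fall into at most $La$ stretches, so one of these sets is crowded. By the strong Markov property at $\rho_0,\ldots,\rho_{La-1}$ and (5), this has probability at most $2^{-L}$. Together with (6), we obtain

$$\mathrm P_z(\zeta<\infty)\le2\cdot2^{-L}\qquad\text{for all } z.$$

Lemma 1(iii) with $\tau=\tau(F)$, and (2), now give $v_k\ge v-\varepsilon$. Outside the exceptional event of Lemma 3, it follows that

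$$T\le k\le C\,\frac{R^2}{\eta^2}\,(nb+\log n)\log n.\qquad∎$$

### 2.3. Proof of Theorem 3

We compare FII with backward induction. For $m\ge1$, let

$$u_m(z)=\sup_{\tau\le m}\mathrm E_z\,g(Z_\tau),\qquad W_m=\{y\in S: g(y)\ge u_m(y)-\eta\}.$$

Let $\Gamma_m$ be the number of distinct states of $W_m$ among $Z_0,\ldots,Z_m$. We first show that $\Gamma_m$ is small, however large $m$ is. We then deduce that FII passes from horizon $m$ to horizon $2m$ in a number of steps which does not depend on $m$.

(a) Fix $z\in S$ and $m$. For $J\subseteq S$, let $g^J$ equal $g$ on $J$ and $-R$ at all other states, including $\partial$. Set

$$u^J_r(y)=\sup_{\tau\le r}\mathrm E_y\,g^J(Z_\tau),\qquad t_y=\tau(\{y\}),$$

and define

$$\mu_{J,y}(\cdot)=\mathrm P_z\big(t_y\le m,\ u^J_{m-t_y}(y)\in\cdot\,\big).$$

This measure depends on $g$ only through the pay-offs in $J$. On $G$ we have $g^J\le g$, so $u_r^J\le u_m$ for $r\le m$. Thus $X(J,y)=\mathrm P_z(t_y\le m)$ for $y\in W_m$, and

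$$X^*\ge\mathrm E_z\Gamma_m\qquad\text{on } G. \tag{7}$$

(b) We claim that

$$Y^*\le2R/\eta\qquad\text{on } G. \tag{8}$$

Fix $J$, and let $(\mathcal A_t)_t$ be the filtration of the chain. Set $U_t=u^J_{m-t}(Z_t)$ for $t\le m$, and $U_{m+1}=-R$. Then

$$U_t=\max\{g^J(Z_t),\,\mathrm E_z(U_{t+1}\mid\mathcal A_t)\},\qquad t\le m.$$

The variables $d_t=U_t-\mathrm E_z(U_{t+1}\mid\mathcal A_t)$ are nonnegative and vanish unless $U_t=g^J(Z_t)$. Moreover,

$$\mathrm E_z\sum_{t\le m}d_t=U_0+R\le2R. \tag{9}$$

Let $y\in J$. On $\{t_y\le m\}$, let $\rho$ be the first $t\in[t_y,m]$ with $Z_t\ne y$ and $U_t=g^J(Z_t)$. Set $\rho=m+1$ if there is no such $t$. In either case, $U_\rho\le g^{J\setminus\{y\}}(Z_{\rho\wedge m})$. Also, $U_{t_y}\ge g(y)$. Therefore,

$$\begin{aligned}
g(y)-u^{J\setminus\{y\}}_{m-t_y}(y)&\le U_{t_y}-\mathrm E_z(U_\rho\mid\mathcal A_{t_y})\\
&=\mathrm E_z\Big(\sum_{t_y\le t<\rho}d_t\ \Big|\ \mathcal A_{t_y}\Big)\le\mathrm E_z\Big(\sum_{t\le m}d_t\,\mathbf 1\{Z_t=y\}\ \Big|\ \mathcal A_{t_y}\Big).
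\end{aligned}$$

The last inequality holds because, for $t_y\le t<\rho$, we can have $d_t>0$ only if $Z_t=y$. It follows that

$$\eta\,Y(J\setminus\{y\},y)\le\mathrm E_z\sum_{t\le m}d_t\,\mathbf 1\{Z_t=y\}.$$

Summing over $y\in J$ and using (9) proves (8).

(c) Let $H$ be the least integer with $2^H\ge L\lceil2N\rceil$. Then $H\le C\log(nN)$. We may assume that $H\le n$, since otherwise the theorem follows from $T\le n$. Set

$$\gamma=32R/\eta+3nb+64\log n,\qquad a=\lceil2\gamma\rceil,\qquad K=2La.$$

Apply Lemma 2 with $s=4\log n$, using (7) and (8), to each of the at most $n^2$ pairs $(z,m)$ with $z\in S$ and $m\in\{1,2,4,\ldots,2^{H-1}\}$. On $G$, outside an event of probability at most $n^{-2}$, we obtain $\mathrm E_z\Gamma_m\le\gamma$ for all these pairs. Fix such a pay-off.

Then $\mathrm P_z(\Gamma_m\ge a)\le\frac12$ for every $z$. Applying the strong Markov property at the times when the $a$th, $2a$th, $\ldots$ distinct state of $W_m$ is reached, we obtain

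$$\mathrm P_z(\Gamma_m\ge La)\le2^{-L}\qquad\text{for all } z. \tag{10}$$

(d) We prove by induction that

$$v_{1+iK}\ge u_{2^i}-\varepsilon/2,\qquad i=0,\ldots,H. \tag{11}$$

For $i=0$, use Lemma 1(iii) with $j=0$ and $k=1$. Here $\zeta\ge1$, so $v_1\ge u_1$.

Suppose that (11) holds for some $i<H$. Write $m=2^i$, $j=1+iK$ and $k=j+K$. On $B^j$ we have $g=v_j\ge u_m-\eta$; hence,

$$B^j\cap S\subseteq W_m.$$

If $\zeta<2m$ then, by Lemma 1(ii), the chain visits more than $2La$ distinct states of $W_m$ before time $2m$. At least $La$ of them are visited during one of the intervals $[0,m]$ and $[m,2m]$. By (10) and the Markov property, $\mathrm P_z(\zeta<2m)\le2\cdot2^{-L}$. Lemma 1(iii), applied to all $\tau\le2m$, and (2) give $v_k\ge u_{2m}-\varepsilon/2$. This completes the induction.

(e) The time $\tau(F)$ is a first visit to some state, so $\tau(F)\le\theta$. Therefore $\mathrm P_z(\tau(F)>\lceil2N\rceil)\le\frac12$ for all $z$, and the Markov property yields $\mathrm P_z(\tau(F)>2^H)\le2^{-L}$. Using the rule $\tau(F)\wedge2^H$, we obtain $u_{2^H}\ge v-\varepsilon/2$.

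With (11), this gives $v_{1+HK}\ge v-\varepsilon$. Outside the exceptional event of Lemma 3, it follows that $T\le1+HK$, which is the asserted bound. ∎

**Remark 1.** Lemma 1 sharpens the familiar fact that policy iteration is at least as fast as value iteration. It counts distinct states of $B^j$ instead of time steps. This is why Theorem 2 is free of any time scale of the chain.

**Remark 2.** Neither proof conditions on the history of the algorithm. Roughness is used only to establish properties of the pair $(Q,g)$, namely (5), (10) and the gap in Lemma 3. Given these, the bounds on $T$ are deterministic.

## 3. Applications

### 3.1. Particular perturbations

**Corollary 1.** *Let $f\colon S\to[-1,1]$, $\sigma>0$, and $g(z)=f(z)+\sigma\xi_z$, where the $\xi_z$ are independent. Suppose that they all have the Laplace density $e^{-|x|}/2$, or that they are all standard normal. Set*

$$\Lambda=\frac1\sigma+\log n\qquad\text{or}\qquad\Lambda=\frac{\sqrt{\log n}}\sigma+\log n,$$

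*respectively. Then*

(i) *$\mathbb E\,T\le C\Lambda^2\log^2n$ for every chain,*

(ii) *$\mathbb E\,T\le C\Lambda\log n\,\log(nN)$ for every chain with horizon $N$.*

*Each bound also holds for $T$ itself with probability at least $1-3n^{-2}$.*

*Proof.* In the Laplace case, take

$$\eta=\sigma/3,\qquad b=0,\qquad \Delta=3\sigma\log n.$$

A shift by $2\eta$ changes the density of $g(z)$ by a factor of at most $e^{2/3}<2$, so (1) holds.

In the normal case, let $r=\sqrt{2\log n}$ and take

$$\eta=\sigma/(4r),\qquad b=1/n,\qquad\Delta=2\sigma r.$$

For $x\le r$, the ratio of the standard normal densities at $x$ and at $x+1/(2r)$ is at most $\exp(\frac12+\frac1{8r^2})<2$. Also, $\mathbb P(\xi_z>r)\le1/n$. Again (1) holds.

In both cases, the density of $g(z)$ is at most $1/\eta$, and

$$\mathbb P\big(\max_z|\sigma\xi_z|>\Delta\big)\le n^{-2}. \tag{12}$$

Apply Theorems 2 and 3 with $R=1+\Delta$, noting that $R/\eta\le C\Lambda$. As $T\le n$, the exceptional events contribute at most $3/n$ to $\mathbb E\,T$. ∎

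**Corollary 2.** *Let the pay-offs be independent, with values in $[0,1]$ and densities bounded by $\phi$. Then, for every chain with horizon $N$,*

$$\mathbb E\,T\le C\sqrt{\phi n}\,\log n\,\log(nN).$$

*Proof.* Necessarily $\phi\ge1$, and we may assume that $\phi\le n$. Apply Theorem 3 with $R=1$, $\eta=(\phi n)^{-1/2}$ and $b=2\phi\eta$. ∎

**Remark 3.** Let $g$ be a Gaussian vector with means in $[-1,1]$ and variances at most $\bar\sigma^2$. Suppose that each coordinate has conditional variance at least $\sigma^2$ given the others. The same proof gives Corollary 1 with $\Lambda=(\sqrt{\log n}+\bar\sigma\log n)/\sigma$.

### 3.2. Particular chains

*3.2.1. Discounting.* With discount factor $\alpha<1$, the time $\theta$ is the time of absorption in $\partial$. So we may take $N=1/(1-\alpha)$. The discount factor enters Corollary 1(ii) only through $\log(1/(1-\alpha))$, and it does not enter Corollary 1(i).

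*3.2.2. Finite horizon.* A problem with $n_0$ states and last exercise date $N$ is a problem for the space–time chain, which has $n=n_0(N+1)$ states and horizon $N$. Let every pay-off $f(z,t)$ be perturbed as in Corollary 1, with $\sigma$ fixed. Then FII needs $O(\log^3(n_0N))$ steps on average, also for time-dependent transition probabilities.

*3.2.3. Random walks on graphs.* Consider undiscounted simple random walk on a connected graph with $n$ vertices, some of which may be made absorbing. Here $\theta$ is at most the cover time of the unabsorbed walk, whose mean is at most $n^3$; see Aleliunas *et al.* (1979). For fixed $\sigma$, Corollary 1(ii) gives $\mathbb E\,T=O(\log^3n)$ on every graph.

### 3.3. Deterministic pay-offs

Noise may also be added on purpose. Let $f\colon S\to[-1,1]$ and $0<\delta\le1$. Run FII after adding Laplace noise of scale $\sigma=\delta/(6\log n)$. Outside the event in (12), we have $|g-f|\le\delta/2$. The resulting rule $\tau(F)$ is then $\delta$-optimal for $f$ from every initial state. By Corollary 1, the expected number of steps is at most

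$$C\min\big\{\delta^{-2}\log^4n,\ \ \delta^{-1}\log^2n\,\log(nN)\big\}.$$

Without noise, FII may need $n-1$ steps even to bring the error below $\frac12$, as Example 1 shows.

## 4. Lower bounds

### 4.1. Examples

Let $S=\{1,\ldots,n\}$. The chain moves from $i$ to $i+1$ and is absorbed at $n$, so it has horizon $n$. FII removes a state exactly when the next state of $B^k$ to its right has a larger pay-off.

Suppose that the pay-offs are distinct, and that the largest is at $p$. Call $i<p$ a *record* if $g(i)>g(i')$ whenever $i<i'<p$. No record belongs to $F$. A record cannot be removed while the next record is still in $B^k$. Hence,

$$T\ge\text{the number of records}. \tag{13}$$

The estimates for records below are of a known type (see Damerow *et al.* (2012)). We include the short arguments.

**Example 1.** Let $f(i)=(1-i/n)/2$ for $i<n$, and $f(n)=1$. For $g=f$, FII removes $n-1,n-2,\ldots,1$, one state at a time. Thus $T=n-1$, and $v(1)-v_k(1)>\frac12$ for $k<n-1$.

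**Example 2.** Perturb this $f$ as in Corollary 1, and suppose that the number $\Delta$ in (12) is at most $\frac18$. Outside the event in (12), we have $p=n$. Moreover, $g(i)>g(i')$ whenever $i+w\le i'<n$, where $w=\lfloor4n\Delta\rfloor+1$. So any $w$ consecutive states below $n$ include a record. The state $n-1$ is always a record. By (13),

$$T\ge\frac{n-1}{2w}\ge\frac1{20}\min\Big\{n,\frac1\Delta\Big\}$$

with probability at least $1-n^{-2}$. For $\sigma\ge1/n$, Corollary 1(ii) is therefore sharp up to logarithmic factors.

**Example 3.** Let $4\le\phi\le n$, and set

$$w=\lceil2\sqrt{n/\phi}\,\rceil,\qquad a_j=\frac34-\frac{j-1}{\phi w}.$$

Divide $1,\ldots,n-1$ into consecutive blocks of length $w$, the last of which may be incomplete. Let the pay-offs be independent, uniform on $[a_j-1/\phi,a_j]$ in the $j$th block, and uniform on $[\frac34,1]$ at $n$. They satisfy the assumptions of Corollary 2, and $p=n$ almost surely.

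If the $j$th block is complete, it has a pay-off above $a_{j+1}$ with probability $1-(1-1/w)^w\ge\frac12$. In that case it contains a record. Hence,

$$\mathbb E\,T\ge\max\Big\{1,\frac12\Big\lfloor\frac{n-1}w\Big\rfloor\Big\}\ge\frac{\sqrt{\phi n}}{18}.$$

So Corollary 2 is sharp up to logarithmic factors. In particular, a bound on the densities alone does not give a polylogarithmic number of steps.

**Example 4.** Let the pay-offs be independent with a common continuous distribution. Then $p$ is uniform and, given $p$, the expected number of records is $\sum_{i<p}1/i$. Thus

$$\mathbb E\,T\ge\sum_{i=2}^n\frac1i\ge\log n-1.$$

Hence the dependence on $n$ in Corollary 1 cannot be removed, however large $\sigma$ is.

### 4.2. Discussion

For chains whose horizon is polynomial in $n$, the worst expected number of steps is now determined up to logarithmic factors. It is of order $\min\{n,1/\sigma\}$ for Gaussian or Laplace noise of scale $\sigma\le1$, and of order $\min\{n,\sqrt{\phi n}\}$ for densities bounded by $\phi\ge4$. Up to such factors, deterministic motion along a line is the worst chain.

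For unrestricted horizons, the dependence on $n$ in Corollary 1 is still polylogarithmic, but a gap between $1/\sigma$ and $1/\sigma^2$ remains open. We do not claim that the powers of the logarithms are optimal. Our bounds count the steps of FII with exact expectations, and they do not cover the errors of a Monte Carlo implementation.
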